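# ADMISSIBLE WEIGHTS FOR COMPOUND MULTIVARIATE EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We ask how far the variance function $V$ of a $d$-variate compound empirical process determines the weights $q(V)$ under which the process converges weakly. We assume square integrable jumps, a continuous $V$, and a continuous nondecreasing doubling function $q$ that vanishes only at 0. An explicit integral test is necessary and sufficient for continuity of the weighted Gaussian limit. It is also necessary and sufficient for weak convergence if, in the weight, $V$ is replaced by the maximum of $V$ and its empirical version. When the test holds and the supremum weighted by $q(V)$ is bounded in probability, this supremum is asymptotically the larger of a Gaussian term and a term built from at most $\max(1,\lfloor d/2\rfloor)$ jumps. For $d\ge4$ this number cannot be lowered. We also find the weights that serve for all jump distributions. For bounded jumps and a bounded design density, $V^{1/2-\delta}$ with $0<\delta<1/2$ does so if and only if $\delta>(d-1)/(2d)$.

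*AMS subject classification:* 60F17, 60G15, 60G70, 62G30.

*Key words and phrases:* Compound empirical process, Chibisov–O'Reilly theorem, Kendall function, self-normalization.

## 1. Introduction

The compound empirical process $U_n^*$ of a sample $(X_i,Y_i)$ has a jump of size $n^{-1/2}Y_i$ at the point $X_i$ of the $d$-dimensional unit cube. Einmahl and Ruymgaart (1986), for short ER (1986), divide it by a power of the variance function $V(t)=EY^21\{X\le t\}$. They prove weak convergence of $U_n^*/V^{1/2-\delta}$ when $Y$ is bounded and both $V$ and the law of $X$ have densities bounded away from zero and infinity. The process then behaves like an ordinary empirical process with d.f. $V$. We ask whether this is so in general. *Does $V$ decide which weights $q(V)$ are admissible, and if not, what exactly do the jumps add?*

For $Y\equiv1$ and uniform $X$ the admissible weights were found by Chibisov (1964) and O'Reilly (1974) when $d=1$, and by Einmahl, Ruymgaart and Wellner (1988) when $d\ge2$. Alexander (1987b) treats general classes of sets. The most general result that applies to random jumps is due to Alexander (1987a). A suitably measurable Vapnik–Červonenkis (VC) class of functions with bounded means obeys the central limit theorem if and only if it is pregaussian and its envelope has tail $o(\lambda^{-2})$; see also Andersen, Giné, Ossiander and Zinn (1988). This leaves the pregaussian property to be decided, and it does not give the limit when the tail is of order $\lambda^{-2}$. Upper bounds for weighted set-indexed processes are known in terms of the capacity function of Alexander (1986, 1987c); see also Giné and Koltchinskii (2006). The matching lower bounds require a "fullness" hypothesis on the class and the distribution. Almost sure results for increments of the compound process are given by Maumy and Varron (2010).

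We assume only that $Y$ is square integrable, $V$ is continuous and $q$ is regular in the sense of Assumption 2.1. Section 2 gives a self-normalized fluctuation inequality and a Gaussian lower bound that needs no fullness hypothesis. In Section 3 these yield an integral test, depending on $V$ and $q$ alone, that characterizes weak convergence of the self-normalized process. Under this test we then identify the contribution of the jumps to the supremum weighted by $q(V)$, whenever that supremum is bounded in probability. One jump suffices if $d\le3$, but $\lfloor d/2\rfloor$ may be needed if $d\ge4$. Section 4 determines the weights that can be used without knowledge of the jumps. For $d=1$ the condition $\int_0q^{-2}<\infty$ of Pyke and Shorack (1968) turns out to be necessary, even for bounded jumps.

The symmetrization in Theorem 2.1 is the usual one for relative deviations, and Panchenko (2003) has related self-normalized inequalities. That a single extreme observation can govern a weighted multivariate supremum was shown by Einmahl (1996) for the standardized uniform process. The number $\lfloor d/2\rfloor$ is familiar from counting maximal empty orthants; see Kaplan, Rubin, Sharir and Verbin (2008).

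## 2. Basic inequalities and assumptions

Let $(X,Y),(X_1,Y_1),\ldots$ be i.i.d. on a complete probability space, with values in $I^d\times\mathbf R$, $I=(0,1]$. Let $F$ be the d.f. of $X$. Inequalities, $\vee$ and $\wedge$ between vectors are coordinatewise, and $R(t)=\{x\in I^d:x\le t\}$ for $t\in[0,1]^d$. A measure and its d.f. share one letter, so that $\mu(t)=\mu\{R(t)\}$. Put

$$M(t)=EY1_{R(t)}(X),\qquad V(t)=EY^21_{R(t)}(X),\tag{2.1}$$

$$U_n^*(t)=n^{-1/2}\sum_{i=1}^n\big(Y_i1_{R(t)}(X_i)-M(t)\big),\qquad \hat V_n(t)=n^{-1}\sum_{i=1}^nY_i^21_{R(t)}(X_i).\tag{2.2}$$

The following is in force throughout.

**Assumption 2.1:** We have $0<v=EY^2<\infty$, and $V$ is continuous. The function $q$ is continuous and nondecreasing on $[0,\infty)$, with $q(0)=0$. There is a constant $D$ such that $0<q(2u)\le Dq(u)$ for all $u>0$.

In particular $V$ gives no mass to hyperplanes $\{x_j=c\}$, and $M$ is continuous. Define

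$$K(u)=V\{x:V(x)\le u\},\qquad g(u)=K(u)/u,\qquad \ell(u)=q^2(u)/u.\tag{2.3}$$

Here $K$ is the Kendall function of $V$ and $g$ is Alexander's capacity function. For $0<u\le v$ there is a $t$ with $V(t)=u$, and $R(t)\subset\{V\le u\}$. Hence $g(u)\ge1$. Our integral test is

$$\int_0^1\frac{K(u)}{u^2}\exp\Big(-\varepsilon\,\frac{q^2(u)}u\Big)\,du<\infty\qquad\text{for all }\varepsilon>0.\tag{2.4}$$

For $d=1$ we have $K(u)=u\wedge v$, and this is the Chibisov–O'Reilly test. Since $K\le v$, the functions $q(u)=u^{1/2-\delta}$, $0<\delta<1/2$, pass the test for every $V$.

**Lemma 2.1:** *Condition (2.4) is equivalent to*

$$\sum_ke^{-\varepsilon\ell(2^{-k})}<\infty\ \text{ for all }\varepsilon>0,\qquad\text{and}\qquad\log g(u)=o(\ell(u))\ \text{ as }u\downarrow0.\tag{2.5}$$

*It implies $\ell(u)\to\infty$ as $u\downarrow0$. It also implies $\sum_kg(u_k)^ae^{-\varepsilon\ell(u_k)}<\infty$ for all $a,\varepsilon>0$, whenever $u_k\downarrow0$ has a bounded number of terms in the intervals $[u,2u]$.*

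*Proof:* For $u/2\le w\le u$ we have $D^{-2}\ell(u)\le\ell(w)\le2\ell(u)$ and $g(u/2)/2\le g(w)\le2g(u)$. So (2.4) means that $\sum g(2^{-k})e^{-\varepsilon\ell(2^{-k})}<\infty$ for all $\varepsilon$. As $g\ge1$ near 0, this gives the first part of (2.5) and $\ell\to\infty$. Boundedness of the terms gives the second part. Conversely, under (2.5) we have $g^ae^{-\varepsilon\ell}\le e^{-\varepsilon\ell/2}$ near 0, which yields the remaining assertions. Q.E.D.

**Lemma 2.2:** *Let $\mu$ be a measure of total mass $m<\infty$ on $I^d$, and let $w>0$. There are at most $(1+m/w)^d$ rectangles $Q$, each with $\mu\{Q\}\le(d+1)w$, such that every $R(t)$ with $\mu(t)\le w$ lies in one of them.*

*Proof:* Let $\mu_j$ be the marginal d.f.'s. Classify the points $t$ with $\mu(t)\le w$ by the integers $k_j=\lfloor\mu_j(t_j)/w\rfloor$. For a nonempty class put $Q=\{x:\mu_j(x_j)<(k_j+1)w\ \forall j\}$. For $t$ in the class we have $R(t)\subset Q$, and $\mu\{x\in Q:x_j>t_j\}\le w$ for each $j$. Q.E.D.

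Let $\sigma_1,\sigma_2,\ldots$ be independent random signs, independent of the sample. For fixed points $x_i$ and numbers $a_i$, Lévy's inequality for symmetric random vectors, applied once in each coordinate, gives the well-known bound

$$P\Big(\sup_t\Big|\sum_i\sigma_ia_i1_{R(t)}(x_i)\Big|>\lambda\Big)\le2^dP\Big(\Big|\sum_i\sigma_ia_i\Big|>\lambda\Big).\tag{2.6}$$

**Theorem 2.1:** *Self-normalized fluctuation inequality. For all $n$, $0<u\le v$ and $\lambda\ge0$,*

$$P\Big(\sup_{V(t)\vee\hat V_n(t)\le u}|U_n^*(t)|>\lambda u^{1/2}\Big)\le20\,g(u)\exp\Big(\frac{-\lambda^2}{160d(d+1)}\Big).\tag{2.7}$$

*Proof:* We may take $\lambda\ge4$, since otherwise the bound exceeds 1.

Step 1. Let $U_n'$ and $\hat V_n'$ be formed from an independent copy of the sample. If $V(t)\le u$, then with probability at least $1/2$ both $|U_n'(t)|\le2u^{1/2}$ and $\hat V_n'(t)\le4u$. So the probability in (2.7) is at most twice the probability that, for some $t$,

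$$V(t)\le u,\qquad\hat V_n(t)+\hat V_n'(t)\le5u,\qquad|U_n^*(t)-U_n'(t)|>\lambda u^{1/2}/2.$$

Exchange the $i$-th members of the two samples whenever $\sigma_i=-1$. This changes neither their joint law nor $\hat V_n+\hat V_n'$. Hence the probability in (2.7) is at most

$$4P\Big(\sup_{V(t)\le u,\ \hat V_n(t)\le5u}\Big|n^{-1/2}\sum_i\sigma_iY_i1_{R(t)}(X_i)\Big|>\lambda u^{1/2}/4\Big).\tag{2.8}$$

Step 2. Condition on the sample. Only points of $\{V\le u\}$ enter (2.8). Apply Lemma 2.2, with $w=5u$, to the restriction of $\hat V_n$ to this set. Its total mass $\hat K$ has mean $K(u)$. By (2.6) and Hoeffding's inequality, the conditional probability $\pi$ of the event in (2.8) satisfies

$$\pi\le2^{d+1}\Big(1+\frac{\hat K}{5u}\Big)^d\exp\Big(\frac{-\lambda^2}{160(d+1)}\Big).$$

Now use $\pi\le\pi^{1/d}$, take expectations, and note that $16(1+g/5)\le20g$. Q.E.D.

The next theorem shows that a power of $g$ is unavoidable, whatever the continuous $V$ may be. Let $W$ be Gaussian white noise with intensity $V$, let $W(t)=W\{R(t)\}$, and let $\xi$ be standard normal.

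**Theorem 2.2:** *Gaussian lower bound. For $0<u\le v$ and $\lambda\ge0$,*

$$P\Big(\sup_{V(t)\le3u}|W(t)|\le\lambda u^{1/2}\Big)\le\exp\Big(-\frac{g(u)^{1/d}}{9d}\,P(|\xi|>\lambda)\Big).\tag{2.9}$$

*Proof:* Step 1. Choose points $t^1,t^2,\ldots$ for as long as possible, subject to

$$V(t^i)\le3u,\qquad V\Big\{R(t^i)\setminus\bigcup_{l<i}R(t^l)\Big\}\ge u.\tag{2.10}$$

The procedure stops after $N$ steps, where $1\le N\le v/u$. Let $\mu$ be the restriction of $V$ to $\bigcup_iR(t^i)$. Its mass is at most $3uN$. Since no further point can be chosen,

$$V(t)\le3u\quad\text{implies}\quad V(t)<\mu(t)+u.\tag{2.11}$$

Step 2. Divide each axis into $3dN$ intervals of marginal $\mu$-mass at most $u/d$. Let $\prod_j(a_j,b_j]$ be a cell of this grid that meets $\{V\le u\}$. Then $V(a)\le u$ and $\mu(b)\le\mu(a)+u\le2u$.

If $V(b)>3u$, continuity gives a $t$ on the segment from $a$ to $b$ with $V(t)=3u$. As $\mu(t)\le2u$, this contradicts (2.11). So the cell has $V$-mass at most $V(b)\le3u$. It follows that $K(u)\le3u(3dN)^d$, and hence $N\ge g(u)^{1/d}/(9d)$.

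Step 3. Given the white noise on $\bigcup_{l<i}R(t^l)$, the variable $W(t^i)$ is normal with variance at least $u$, by (2.10). The probability in (2.9) is therefore at most $P(|\xi|\le\lambda)^N$. Q.E.D.

## 3. Weak convergence and the largest jumps

Weighted processes are set equal to 0 where $V=0$. We write $\|\cdot\|$ for the supremum norm on $[0,1]^d$ and $\|\cdot\|_\rho$ for the supremum over $\{0<V\le\rho\}$. *Weak convergence* means convergence in distribution, in the supremum norm, to a process with continuous paths. We call $q$ *admissible* if $U_n^*/q(V)$ converges weakly.

The functions $y1_{R(t)}(x)$ form a VC class with a square integrable envelope. Hence $U_n^*$ converges weakly to a continuous centered Gaussian process $G$ with covariance $V(s\wedge t)-M(s)M(t)$ (Pollard, 1982). By the uniform law of large numbers for VC classes, and because $EY^2<\infty$,

$$\|\hat V_n-V\|\to0,\qquad n^{-1/2}\max_{i\le n}|Y_i|\to0\qquad\text{a.s.}\tag{3.1}$$

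**Theorem 3.1:** *Self-normalized weak convergence. Under Assumption 2.1 the following are equivalent:*

(i) *condition (2.4) holds;*

(ii) *$G/q(V)$ is a.s. continuous on $[0,1]^d$;*

(iii) *$U_n^*/q(V\vee\hat V_n)$ converges weakly.*

*The limit in* (iii) *is $G/q(V)$.*

*Proof:* Assume (i). If $2^{-j-1}<V(t)\vee\hat V_n(t)\le2^{-j}$, the weight at $t$ is at least $q(2^{-j})/D$. By (3.1) and Theorem 2.1, for $\varepsilon>0$ and large $k$,

$$\limsup_nP\Big(\Big\|\frac{U_n^*}{q(V\vee\hat V_n)}\Big\|_{2^{-k-1}}>\varepsilon\Big)\le20\sum_{j\ge k}g(2^{-j})\exp\Big(\frac{-\varepsilon^2\ell(2^{-j})}{160d(d+1)D^2}\Big).\tag{3.2}$$

The right side tends to 0 as $k\to\infty$. On each set $\{V>\rho\}$ the process converges in distribution to $G/q(V)$, by (3.1). Thus $G/q(V)$ also obeys the bound (3.2), and (ii) and (iii) follow. Clearly (iii) implies (ii).

Assume (ii), so that $\|G/q(V)\|_\rho\to0$ a.s. as $\rho\downarrow0$. For any $a>0$, the Cauchy–Schwarz inequality gives

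$$M^2(t)\le V(t)\big(P(0<|Y|\le a)+V(t)/a^2\big).$$

Hence $\operatorname{var}G(t)\ge V(t)/2$ when $V(t)$ is small, which forces $\ell(u)\to\infty$. We may take $W=G+\xi M$, with $\xi$ independent of $G$. Since $|M|\le V^{1/2}$,

$$\|W/q(V)\|_\rho\to0\quad\text{a.s. as }\rho\downarrow0.\tag{3.3}$$

Choose points $t^k$ on the diagonal with $V(t^k)=2^{-k}$. The variables $W(t^k)-W(t^{k+1})$ are independent normal with variance $2^{-k-1}$, and they are a.s. $o(q(2^{-k}))$. The Borel–Cantelli lemma and the bound $P(|\xi|>\lambda)\ge ce^{-\lambda^2}$ give the first part of (2.5).

Next take $\lambda=\varepsilon\ell(u)^{1/2}$ in (2.9). By (3.3) and $q(3u)\le D^2q(u)$, the left side tends to 1 as $u\downarrow0$. So $g(u)^{1/d}e^{-\varepsilon^2\ell(u)}\to0$ for every $\varepsilon>0$, which gives the second part of (2.5). Q.E.D.

After self-normalization, then, only $V$ matters. We now return to the weight $q(V)$. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, put

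$$H=\frac{|Y|}{q(V(X))},\qquad\Lambda(\lambda)=\lambda^2P(H>\lambda),\tag{3.4}$$

and define $H_i$ accordingly. Let

$$T_n=\Big\|\frac{U_n^*}{q(V)}\Big\|,\qquad\tilde T_n=\Big\|\frac{U_n^*}{q(V\vee\hat V_n)}\Big\|,\qquad J_{n,k}=\max_{1\le\#S\le k}\frac{|\sum_{i\in S}Y_i|}{n^{1/2}q(V(\bigvee_{i\in S}X_i))},\tag{3.5}$$

where $S\subset\{1,\ldots,n\}$. Note that $J_{n,1}=n^{-1/2}\max_iH_i$ and $J_{n,k}\le kJ_{n,1}$.

**Theorem 3.2:** *Contribution of the jumps. Let Assumption 2.1 hold, and put $r=\max(1,\lfloor d/2\rfloor)$.*

(a) *The weight $q$ is admissible if and only if (2.4) holds and $\Lambda(\lambda)\to0$ as $\lambda\to\infty$.*

(b) *If $T_n=O_P(1)$, then $\Lambda$ is bounded.*

(c) *If (2.4) holds and $\Lambda$ is bounded, then $T_n=O_P(1)$ and*

$$T_n=\tilde T_n\vee J_{n,r}+o_P(1).\tag{3.6}$$

*Here $\tilde T_n\xrightarrow{d}\|G/q(V)\|$, and $\tilde T_n$ and $J_{n,r}$ are asymptotically independent.*

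Part (a) could also be deduced from Theorem 3.1 and Alexander (1987a). We obtain it along with (c).

*Proof:* Step 1. We first show that, almost surely,

$$n^{-1/2}H_i\le2\|U_n^*/q(V)\|_\rho\qquad\text{whenever }V(X_i)\le\rho.\tag{3.7}$$

Let $Y_i\ne0$. Almost surely no other point with a nonzero jump shares a coordinate with $X_i$. If $V(X_i)>0$, compare the values at $X_i$ and at $sX_i$, and let $s\uparrow1$.

If $V(X_i)=0$, let $t^*$ be the last point with $V=0$ on the segment from $X_i$ to $(1,\ldots,1)$. Almost surely $R(t^*)$ contains no other nonzero jump. So $U_n^*(t)\to n^{-1/2}Y_i$ as $t\downarrow t^*$ along the segment, and the right side of (3.7) is infinite.

Thus $J_{n,1}\le2T_n$. If $T_n=O_P(1)$, then $nP(H>xn^{1/2})$ is bounded for some $x$, which proves (b). If $q$ is admissible, (3.7) and (3.1) give $J_{n,1}=o_P(1)$, hence $\Lambda\to0$, and Theorem 3.1 gives (2.4).

Step 2. From now on assume (2.4) and $\Lambda\le\Lambda_0$. Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/(3d+4)$. Let $U_n^\circ$ be the compound empirical process with jumps $Y_i^\circ=Y_i1\{H_i\le\eta n^{1/2}\}$. We claim that

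$$\lim_{\rho\downarrow0}\sup_nP\big(\|U_n^\circ/q(V)\|_\rho>16\varepsilon\big)=0.\tag{3.8}$$

For large $k$ let $u_k$ be the largest solution of $q(u)=2^{-k}$. By the doubling property, Lemma 2.1 applies to this sequence. Put

$$s_k=1/\ell(u_k)=4^ku_k,\qquad z_k=2^kn^{-1/2}Y^\circ1\{V(X)\le u_k\},$$

and define $z_{ki}$ likewise from $(X_i,Y_i)$. Then $s_k\to0$ and $|z_k|\le\min(\eta,n^{-1/2}H)$. Also $nEz_k^2\le s_kg(u_k)$, and $nEz_k^21_{R(t)}(X)\le s_k$ if $V(t)\le u_k$.

The variance of $U_n^\circ(t)/q(V(t))$ is at most $1/\ell(V(t))$. So for $\rho=u_{k_0}$ with $k_0$ large, symmetrization as in Theorem 2.1 bounds the probability in (3.8) by

$$4\sum_{k\ge k_0}P\Big(\sup_{V(t)\le u_k}\Big|\sum_i\sigma_iz_{ki}1_{R(t)}(X_i)\Big|>2\varepsilon\Big).\tag{3.9}$$

Split the inner sum according to whether $|z_{ki}|\le s_k$ or $|z_{ki}|>s_k$. To the variance measure of each part apply Lemma 2.2 with $w=s_k$, and then use (2.6) given the sample.

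By Bernstein's inequality, the supremum of the first part exceeds $\varepsilon$ with probability at most

$$2^{d+1}(1+g(u_k))^d\exp\big(-\varepsilon^2\ell(u_k)/(2d+3)\big).\tag{3.10}$$

This is summable in $k$ by Lemma 2.1.

The second part has total variance

$$m_k=nEz_k^21\{|z_k|>s_k\}\le nP(H>s_kn^{1/2})\le\Lambda_0s_k^{-2}.$$

By Bennett (1962), a sum of independent centered variables bounded by $\eta$, with variance $w'$, exceeds $\varepsilon$ in modulus with probability at most $2(ew'/(\varepsilon\eta))^{\varepsilon/\eta}$. On each rectangle $w'\le\min(m_k,(d+1)s_k)$, and $\varepsilon/\eta=3d+4$. With constants $C$ independent of $n$ and $k$, the probability for the second part is therefore at most

$$C(1+m_k/s_k)^d\,m_ks_k^{3d+3}\le Cm_ks_k^3\le Cs_k\,nEz_k^4.\tag{3.11}$$

Now $z_k\ne0$ requires $2^k\le1/q(V(X))$. Summing a geometric series gives

$$\sum_knEz_k^4\le\frac2nEH^41\{H\le\eta n^{1/2}\}\le4\Lambda_0\eta^2.$$

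So the bounds (3.11), summed over $k\ge k_0$, total at most $C\sup_{k\ge k_0}s_k$. This proves (3.8).

Step 3. Call an observation *large* if $H_i>\eta n^{1/2}$. By the Cauchy–Schwarz inequality the centering term of $U_n^*(t)-U_n^\circ(t)$ is at most $(\Lambda_0V(t))^{1/2}/\eta$ in modulus. This is below $\varepsilon q(V(t))$ when $V(t)$ is small.

Let $L\ge1$ and $\theta=\varepsilon/L$. Outside an event of probability at most $\Lambda_0/(\eta^2L)+\Lambda_0/L^2$, there are at most $L$ large observations and $J_{n,1}\le L$. Call a large observation *active at $t$* if

$$X_i\le t\qquad\text{and}\qquad|Y_i|>\theta n^{1/2}q(V(t)).$$

The inactive ones then contribute at most $\varepsilon$ to the weighted process at $t$.

Suppose that $J_{n,1}\le L$ and that $r+1$ observations are active at some $t$ with $0<V(t)\le\rho$. For each coordinate select one of them that is largest in that coordinate. Since $2(r+1)>d$, some observation, say the first, is selected for no coordinate other than possibly one, $j$. Let $b$ be the coordinatewise maximum of the other $r$ points, and let $(X_2,Y_2)$ be one of these observations. Put

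$$u=\max\{w\le\rho:\theta n^{1/2}q(w)\le|Y_2|\}.$$

Then $V(t)\le u$. Obtain $b'$ from $b$ by resetting its $j$-th coordinate to the largest value for which $V(b')\le u$. Resetting it to the $j$-th coordinate of $X_1$ gives a point below $t$, so $X_1\in R(b')$. Moreover

$$|Y_1|>\theta n^{1/2}q(V(X_2))\ge\theta|Y_2|/L\ge\theta^2n^{1/2}q(u)/L.$$

For given $j$, both $u$ and $b'$ are determined by the other $r$ observations. Given these, Chebyshev's inequality bounds the probability of the two conditions on $(X_1,Y_1)$ by $L^2/(\theta^4n\ell(u))$. Sum over $j$ and over ordered $(r+1)$-tuples of indices. The supposed event has probability at most

$$d\,(\Lambda_0/\eta^2)^rL^2\theta^{-4}\sup_{0<u\le\rho}1/\ell(u),$$

which tends to 0 with $\rho$.

If at most $r$ observations are active at $t$, they contribute at most $J_{n,r}$. Letting $\rho\downarrow0$ and then $L\to\infty$, and using (3.8), we obtain

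$$\lim_{\rho\downarrow0}\sup_nP\big(\|U_n^*/q(V)\|_\rho>J_{n,r}+18\varepsilon\big)=0.\tag{3.12}$$

On $\{V>\rho\}$ the supremum is at most $\tilde T_n+o_P(1)$, by (3.1). This proves the upper bound in (3.6). Since $J_{n,r}\le rJ_{n,1}=O_P(1)$, it also gives $T_n=O_P(1)$. If $\Lambda\to0$, then $J_{n,r}=o_P(1)$, and (3.12) completes the proof of (a).

Step 4. Trivially $T_n\ge\tilde T_n$. Restricting the maximum in $J_{n,r}$ to sets $S$ of large observations lowers it by at most $r\eta$, an empty maximum being 0. The expected number of such sets is bounded in $n$.

Condition on the observations in $S$ and let $t=\bigvee_{i\in S}X_i$. The second moment of $U_n^*(t)-n^{-1/2}\sum_{i\in S}Y_i$ is at most $(1+r^2)V(t)$. Hence the probability that this difference exceeds $\varepsilon q(V(t))$ in modulus, for some such $S$ with $V(t)\le\rho$, is at most $C\sup_{0<u\le\rho}1/\ell(u)$. Sets with $V(t)>\rho$ contribute $o_P(1)$ to $J_{n,r}$, by (3.1). Thus $T_n\ge J_{n,r}-o_P(1)$.

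Step 5. Let $B_n$ be any Borel sets with $nP((X,Y)\in B_n)=O(1)$. Replace each observation in $B_n$ by an independent draw from the conditional law outside $B_n$. The new sample is independent of the collection of observations removed, and $U_n^*$ changes uniformly by $o_P(1)$.

By (3.2), $\tilde T_n$ is approximated in probability by $\sup_{V>\rho}|U_n^*|/q(V)$ as $n\to\infty$ and then $\rho\downarrow0$. So $\tilde T_n$ is asymptotically independent of the observations in $B_n$. For $B_n=\{H>\eta n^{1/2}\}$ these determine $J_{n,r}$ to within $r\eta$. As $\varepsilon$ is arbitrary, the proof is complete. Q.E.D.

**Corollary 3.1:** *Let Assumption 2.1 and (2.4) hold, and let $\Lambda(\lambda)\to c<\infty$. If $d\le3$, then*

$$T_n\xrightarrow{d}\|G/q(V)\|\vee(c/\mathcal E)^{1/2},\tag{3.13}$$

*where $\mathcal E$ is standard exponential and independent of $G$. For every $d\ge4$ there is an example satisfying these hypotheses in which (3.13) fails, and in which (3.6) fails with $r-1$ in place of $r$.*

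*Proof:* Since $P(J_{n,1}\le x)\to e^{-c/x^2}$, Step 5 shows that $\tilde T_n\vee J_{n,1}$ has the limit in (3.13) for every $d$. For $d\le3$ apply (3.6).

Let $d\ge4$. Choose $\alpha\in(0,1/2)$ and $\kappa\in(0,1)$ with $(r-1)(r/\kappa^2)^\alpha<r$. Take $q(u)=u^\alpha$ and $Y\equiv1$, so that $V=M=F$. Put $\beta=1-2\alpha$, and let $Z$ have the Clayton d.f. $F_0(s,t)=(s^\beta+t^\beta-1)_+^{1/\beta}$. By Genest and Rivest (1993),

$$P(F_0(Z)\le u)=u+(u^{2\alpha}-u)/\beta,\qquad0\le u\le1.$$

Independently choose a *type* $l$ uniformly from $\{1,\ldots,r\}$ and $\zeta$ uniformly from $I$. Let coordinates $2l-1$ and $2l$ of $X$ be those of $((1,1)+Z)/2$, and let all other coordinates equal $\zeta/2$. Then $F$ is continuous and $F(X)=\zeta F_0(Z)/r$. By dominated convergence, $\Lambda(\lambda)\to r^{2\alpha}/\beta^2$.

Fix $x$ with $P(\|G/q(V)\|<x)>0$. Put $w_n=(xn^{1/2})^{-1/\alpha}$ and $B_n=\{F(X)\le w_n/r\}$. Consider the event that $\tilde T_n<x$ and that $B_n$ contains exactly $r$ observations, one of each type, all with $\kappa w_n<F_0(Z)\le w_n$ and $\zeta>\kappa$. The set $B_n$ and these $r$ subsets of it have probabilities of exact order $1/n$. By Step 5 the probability of the event stays bounded away from 0.

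On this event $J_{n,r-1}\le(r-1)(r/\kappa^2)^\alpha x<rx$. At the coordinatewise maximum $t$ of the $r$ points we have $0<F(t)\le w_n$. Since $nw_n\to0$,

$$T_n\ge(r-nw_n)x\to rx.$$

So on this event $T_n$ exceeds the bounded quantity $\tilde T_n\vee J_{n,r-1}$ by a fixed amount. Since also $T_n\ge\tilde T_n\vee J_{n,1}-o_P(1)$, the variables $T_n$ and $\tilde T_n\vee J_{n,1}$ cannot have the same limit law. Q.E.D.

## 4. Choice of the weight function

In a regression problem the conditional law of $Y$ given $X$ is unknown, so a weight should be admissible for a whole class of laws. We first fix $V$ and vary everything else.

**Theorem 4.1:** *Given variance function. Let $V$ and $q$ satisfy Assumption 2.1.*

(a) *The weight $q$ is admissible for some law with variance function $V$ if and only if (2.4) holds and $K(0)=0$.*

(b) *It is admissible for every such law if and only if*

$$\int_{I^d}q^{-2}(V(x))\,dV(x)<\infty.\tag{4.1}$$

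*If (4.1) fails, there is such a law, with $F$ continuous and $Y$ a bounded function of $X$, for which $T_n$ is not bounded in probability.*

*Proof:* If $K(0)>0$, then (4.1) fails and $P(H=\infty)>0$ for every law, including the one with $Y\equiv v^{1/2}$ and $F=V/v$. Theorem 3.2(b) settles this case. So let $K(0)=0$, and write $d\nu=q^{-2}(V)\,dV$.

(a) By Theorem 3.2 it suffices to find a law with $\Lambda\to0$. Partition $\{V>0\}$ into sets $E_1,E_2,\ldots$ of finite $\nu$-measure. Partition the positive integers into consecutive nonempty blocks of sizes $N_k\ge k\nu\{E_k\}$. For $x\in E_k$ and $j$ in the $k$-th block put

$$P\big(X\in dx,\ Y=2^jq(V(x))\big)=N_k^{-1}4^{-j}\nu\{dx\}.$$

These masses total at most $1/3$, and we put the rest on $Y=0$. The variance function is $V$ and $P(H=2^j)\le4^{-j}/k$. Hence $\Lambda\to0$.

(b) Condition (4.1) says that $EH^2<\infty$, so it gives $\Lambda\to0$. It also gives $K(u)/q^2(u)\to0$, that is, $g=o(\ell)$. Since $K(u)\ge u$ on $[0,v]$ and $q^{-2}$ is nonincreasing, $\int_0^vq^{-2}du\le\int q^{-2}dK<\infty$. Hence $\sum_k1/\ell(2^{-k})<\infty$. Thus (2.5) holds and $q$ is admissible.

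Suppose that (4.1) fails. The measure $\nu$ is nonatomic, finite on each $\{V>\rho\}$ and infinite on each $\{0<V\le\rho\}$. We can therefore choose disjoint sets $E_k$, $k\ge1$, with

$$\nu\{E_k\}=k,\qquad2^kq(V)\le1\text{ on }E_k,\qquad V\Big\{\bigcup_kE_k\Big\}<v.$$

Let $y(x)=2^kq(V(x))$ on $E_k$, and let $y$ be a positive constant elsewhere. Since $\sum k4^{-k}<1$, the constant can be chosen so that $dF=y^{-2}dV$ is a probability measure. With $Y=y(X)$ we have $P(H\ge2^k)\ge k4^{-k}$, so $\Lambda$ is unbounded. Apply Theorem 3.2(b). Q.E.D.

If the density of $V$ lies between two positive constants, (4.1) holds for $q(u)=u^{1/2-\delta}$. So the weak convergence theorem of ER (1986) needs neither bounded jumps nor their conditions on $F$ and $M$. The next theorem shows the cost of giving up the lower bound on the density of $V$.

Let $\mathcal L_p$ be the class of laws for which $F$ has a bounded density and $0<\|Y\|_p<\infty$.

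**Theorem 4.2:** *Bounded design density. Let $2\le p\le\infty$, and let $q$ be as in Assumption 2.1. Then $q$ is admissible for every law in $\mathcal L_p$ if and only if*

$$\begin{cases}\int_0^1q^{-2}(u)\,du<\infty,&d=1,\\[2pt] \lim_{u\downarrow0}q^2(u)/u^{1/d}=\infty,&d\ge2,\ p=\infty,\\[2pt] \liminf_{u\downarrow0}q^2(u)/u^{(p-2)/(dp-2)}>0,&d\ge2,\ p<\infty.\end{cases}\tag{4.2}$$

*The conditions remain necessary if $X$ is required to be uniform. For $d\ge2$ and the critical weight $q(u)=u^{1/(2d)}$, every law in $\mathcal L_\infty$ satisfies*

$$T_n=\tilde T_n\vee J_{n,1}+o_P(1)=O_P(1).\tag{4.3}$$

*Proof:* Step 1. For $d=1$, condition (4.1) reduces to the first line of (4.2). For necessity, use the example of Theorem 4.1 with $V(t)=t$ and replace $X$ by $F(X)$.

Step 2. Let $\mu$ have a density at most $c$ on $I^d$, where $d\ge1$. We show that

$$\mu\{x:\mu(x)\le w\}\le Cw^{1/d},\tag{4.4}$$

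with $C$ depending only on $c$ and $d$. We may take $0<w\le1$. Divide $I^d$ into $N^d$ equal cubes, where $N=\lceil w^{-1/d}\rceil$. They form at most $dN^{d-1}$ diagonals in the direction $(1,\ldots,1)$. On each diagonal consider the last cube, if any, that contains a point $x$ with $\mu(x)\le w$. This cube has mass at most $cw$, and all earlier cubes lie in $R(x)$. Each diagonal thus contributes at most $(1+c)w$, which proves (4.4).

Apply this to $\mu=P(X\in\cdot\,,|Y|>y)$, for which $\mu(x)\le V(x)/y^2$. We get

$$P(|Y|>y,\ V(X)\le u)\le C(u/y^2)^{1/d}.$$

Suppose that $q^2(u)\ge Lu^\gamma$ for $u\le\rho$, where $0<\gamma<1$. If $y<|Y|\le2y$, $H>\lambda$ and $V(X)\le\rho$, then $V(X)\le(4y^2/(L\lambda^2))^{1/\gamma}$. Summing over $y=a/2,a/4,\ldots$ gives

$$P(H>\lambda,\ |Y|\le a,\ V(X)\le\rho)\le C(L\lambda^2)^{-1/(\gamma d)}a^{2(1-\gamma)/(\gamma d)},\tag{4.5}$$

where $C$ depends only on $c$, $d$ and $\gamma$.

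Step 3. Let $d\ge2$ and assume (4.2). This excludes $p=2$, and it implies (2.4). Since $EY^2<\infty$, we have $\lambda^2P(H>\lambda,\ V(X)>\rho)\to0$ for each $\rho>0$.

For $p=\infty$, take $\gamma=1/d$ and $a=\|Y\|_\infty$ in (4.5). Then $\limsup\Lambda\le C/L$, and $L$ is arbitrary.

For $p<\infty$, take $\gamma=(p-2)/(dp-2)$ and $a=\kappa\lambda^{2/p}$. The right side of (4.5) becomes $C\kappa^{2(1-\gamma)/(\gamma d)}\lambda^{-2}$, while $P(|Y|>a)=o(\lambda^{-2})$. Now let $\kappa\downarrow0$.

In both cases $\Lambda\to0$, so $q$ is admissible.

Step 4. For necessity with $d\ge2$, let $X$ be uniform and put $\tau(x)=x_1+\cdots+x_d-(d-1)$. On $(0,1]$ the variable $\tau(X)$ has density $(1-s)^{d-1}/(d-1)!$. Let $Y=\phi(\tau(X))$, where $\phi$ vanishes on $(-\infty,0]$. For $\tau(t)>0$,

$$V(t)=\frac1{(d-1)!}\int_0^{\tau(t)}\phi^2(s)(\tau(t)-s)^{d-1}ds.\tag{4.6}$$

For $p=\infty$ take $\phi=1$ on $(0,1]$. Then $P(H\ge1/q(u))\ge cu^{1/d}$ for small $u$. So $\Lambda\to0$ forces the second line of (4.2).

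For $p<\infty$ suppose that the third line fails, and let $\gamma=(p-2)/(dp-2)$. Starting from $u_0=1$, choose $u_k\le4^{-d}u_{k-1}$ with $q^2(u_k)\le4^{-k}u_k^\gamma$. Define $y_k$, $h_k$ and $m_k$ by

$$y_k^ph_k=2^{-k},\qquad y_k^2h_k^d=u_k,\qquad m_k=y_k^2h_k.$$

Then $h_k^{d-2/p}=2^{2k/p}u_k$ and $m_k=2^{-2k/p}h_k^{1-2/p}$. It follows that $h_0=1$, $h_{k+1}\le h_k/2$, $m_{k+1}\le m_k/2$ and $m_k\ge2^{-k}u_k^\gamma$.

Let $\phi=y_k$ on $(h_k/2,h_k]$ for $k\ge1$, and let $\phi=0$ elsewhere. Then $E|Y|^p<\infty$. When $\tau(X)$ lies in the $k$-th interval, (4.6) gives $V(X)\le h_k^{d-1}m_k=u_k$. Hence

$$\Lambda\big(y_k/(2q(u_k))\big)\ge cm_k/q^2(u_k)\ge c2^k,$$

and $q$ is not admissible.

Step 5. Let $d\ge2$, $q(u)=u^{1/(2d)}$ and $Y$ be bounded. By (4.5) with $L=1$ and $\rho=v$, the function $\Lambda$ is bounded, so Theorem 3.2(c) applies. We have $J_{n,r}\le J_{n,1}+r\varepsilon$ unless two observations, say the first two, satisfy

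$$|Y_1|\wedge|Y_2|>\varepsilon n^{1/2}q(V(X_1\vee X_2)).\tag{4.7}$$

One of the two points, say $X_1$, is at most the other in all coordinates outside some set of $r$ coordinates. Fix this set and condition on $(X_2,Y_2)$. Apply (4.5), in dimension $r$ and with $\gamma=1/d$, to the projection of $X_1$ on these coordinates, with $Y_1$ set to 0 unless $X_1\le X_2$ in the remaining ones. At the projected point, the variance function of this pair is at most $V(X_1\vee X_2)$. So the conditional probability of this case of (4.7) is $O(n^{-d/r})=O(n^{-2})$.

Condition (4.7) also requires $H_2>\varepsilon n^{1/2}$, which has probability $O(n^{-1})$. The expected number of such pairs is thus $O(n^{-1})$, and (4.3) follows. Q.E.D.

For bounded jumps and a bounded design density, the weight $V^{1/2-\delta}$, $0<\delta<1/2$, is therefore always admissible exactly when $\delta>(d-1)/(2d)$. For $d\ge2$, uniform $X$ and $Y=1\{\tau(X)>0\}$, the critical weight gives the limit (3.13) with $c=(d!)^{1/d}/(d-1)!$. For $d=1$, a weight with $q^2(u)=u\log(1/u)$ near 0 passes the Chibisov–O'Reilly test, yet it fails for some bounded regression function. By Theorem 3.1, all these weights give weak convergence once $V$ is replaced by $V\vee\hat V_n$.
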